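# Spectral Sparsification of Metrics and Kernels in Time Nearly Linear in Input plus Output

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $n$ points and a function of their distances describe a complete weighted graph that is too large to write down. Quanrud (SODA 2021) showed that if the weights form a metric or a smooth kernel, then $\tilde O(n/\epsilon^2)$ weight evaluations suffice to sample a $(1\pm\epsilon)$-spectral approximation. In $\mathbb R^d$ this takes $\tilde O(nd/\epsilon^2)$ time, or $\tilde O(nd+n/\epsilon^4)$ time after dimension reduction. For kernels the time also grows with the logarithm of the spread.

We reduce the running time to $\tilde O(\mathrm{nnz}+n/\epsilon^2)$, where $\mathrm{nnz}\le nd$ counts the nonzero input coordinates. This is optimal up to logarithmic factors and does not depend on the spread. It holds in $\ell_p$ for every fixed $1\le p<\infty$, for the metric itself and for every radial kernel that is Lipschitz on a log-log scale, monotone or not. The reason for the speedup is that most sampled weights need only a rough estimate. For metrics given by an oracle, we determine how many queries of each accuracy are needed, up to logarithmic factors. In particular, the number of exact queries is $\Theta(n\log(n)/\epsilon^2)$.

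## 1 Introduction

A geometric graph has a vertex for each of $n$ points, and the weight of an edge depends on the distance between its ends. Graph algorithms can be run on it in subquadratic time if we can first replace it by a sparse graph with nearly the same Laplacian. Quanrud [24] and, independently, Alman, Chu, Schild, and Song [3] showed how to do so for wide classes of weights.

For points in $\mathbb R^d$, two costs are unavoidable: reading up to $nd$ coordinates, and writing about $n/\epsilon^2$ edges. The known algorithms compute the weight of each sampled edge, and so they pay $d$ *for every edge* of the output. We show that the *sum* of the two costs suffices. We first review the two settings.

### 1.1 Metrics

Indyk [17] began the study of algorithms that see a metric through a distance oracle and make $o(n^2)$ queries. Later work sharpened the bounds for degrees and average distances [11], and for cuts and dense subgraphs [13]. The latter paper also gives $\Omega(n)$ lower bounds. Quanrud [24] obtained a spectral sparsifier from $O(n\log(n)/\epsilon^2)$ exact queries. (The factor $1/\epsilon^2$ is missing from the running time printed in [24, Theorem 1.1], but it appears in the algorithm.)

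For the Euclidean metric this takes $\tilde O(nd/\epsilon^2)$ time. As noted in [24], one may first project to $O(\log(n)/\epsilon^2)$ dimensions. With a fast projection [2], the better of the two bounds is
$$\tilde O\big(nd+n\min\{d,\epsilon^{-2}\}/\epsilon^2\big).\tag{1}$$

### 1.2 Kernels

Backurs, Charikar, Indyk, and Siminelakis [5] singled out the *smooth* kernels, which vary at most like the $t$th power of the distance, and gave fast density estimators for them. Quanrud [24, Theorem 1.3] sparsifies smooth, essentially decreasing kernels in Euclidean space in $\tilde O(n(d+Q)/\epsilon^2)$ time, where $Q$ is the cost of evaluating the kernel. That bound hides a factor $2^{O(t)}$. For $t>1$ it also hides a dependence on $\log\Phi$, where the *spread* $\Phi$ is the ratio of the largest distance to the smallest. When the kernel is a Lipschitz function of distance in the sense defined below, projecting first gives (1) again, with the same hidden factors.

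Alman et al. [3, Theorem 1.3] allow non-monotone radial kernels with a smoothness parameter $L$. They state the running time
$$O(nd\sqrt{L\log n})+n\log(n)\,2^{O(\sqrt{L\log n})}\log(\Phi')/\epsilon^2,$$
where $\Phi'$ bounds the spread of both distances and weights. This bound has no term for the $\Theta(d)$ time needed to compute each sampled weight, so it corresponds to $Q=O(1)$.

### 1.3 Algorithms and results

Call $f:(0,\infty)\to(0,\infty)$ **$t$-log-Lipschitz** if $|\ln f(r)-\ln f(s)|\le t|\ln r-\ln s|$ for all $r,s$. Examples are the metric $f(r)=r$, the powers $r^{\pm t}$, the Student kernel $1/(1+r^t)$, the rational quadratic kernel $(1+r^2)^{-t/2}$, and ratios of polynomials with nonnegative coefficients and degree at most $t$. We assume that $t\ge1$ and that $f$ can be evaluated in constant time.

Let $\mathrm{nnz}(V)$ be the total number of nonzero coordinates of the points in $V$. In our bounds, $\tilde O$ hides only powers of $\log(nd/\epsilon)$, with constants that may depend on $p$. The symbol $\Gamma_t$ stands for a factor $2^{O(t)}$ if $p\le2$, and $\log^{O(t)}(nd)$ if $p>2$.

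**Theorem 1.1.** *Fix $p\in[1,\infty)$. Let $V$ be a set of $n$ points in $\mathbb R^d$, and let $f$ be $t$-log-Lipschitz. With high probability, one can compute a $(1\pm\epsilon)$-spectral approximation of the graph with weights $f(\|x-y\|_p)$, having $O(n\log(n)/\epsilon^2)$ edges, in time*
$$\Gamma_t\cdot\tilde O\big(\mathrm{nnz}(V)+n/\epsilon^2\big).$$

This removes the factor $\min\{d,\epsilon^{-2}\}$ from (1). For example, at $\epsilon=d^{-1/2}$ the time drops from $\tilde O(nd^2)$ to $\tilde O(nd)$. The theorem also removes the spread, and it applies beyond Euclidean space.

For fixed $t$ and $\epsilon\ge n^{-1/2}$, the bound is optimal up to logarithmic factors, already for $f(r)=r$. An unread coordinate can change distances arbitrarily. Also, the standard basis induces a uniformly weighted clique, whose sparsifiers need $\Omega(n/\epsilon^2)$ edges [8].

The proof separates the choice of edges from the computation of their weights. A **graded oracle** for edge weights $w$ takes an edge $e$ and a **tolerance** $\delta\in(0,1/2]$, and returns a number
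$$\hat w(e,\delta)\in[(1-\delta)w(e),\,w(e)].$$
Its answers are fixed before the algorithm starts. An exact oracle is a special case, and an estimator with two-sided error can be scaled down to fit the definition.

#### 1.3.1 Spectral sparsification of metrics

**Theorem 1.2.** *Given a graded oracle for a metric on $n$ points, one can compute with high probability a $(1\pm\epsilon)$-spectral approximation with $O(n\log(n)/\epsilon^2)$ edges, in $O(n\log(n)/\epsilon^2)$ time apart from the queries. Every query has tolerance at least $\epsilon/4$. For each $\delta\le1/2$, the number of queries with tolerance at most $\delta$ is*
$$O\big(n\log(n)\,(\delta/\epsilon)^2\log^2(1/\delta)\big).$$

Thus the total number of queries is that of [24], but only $\tilde O(n)$ of them have accuracy near $\epsilon$. This profile is nearly the best possible.

**Theorem 1.3.** *Let $n$ be large, $\delta\le1/2$, and $52\le\delta/\epsilon\le\sqrt{n/\ln n}$. Suppose an algorithm returns a $(1\pm\epsilon)$-spectral approximation with probability at least $2/3$, for every metric and every graded oracle. Then in the worst case it makes $\Omega(n\log(n)(\delta/\epsilon)^2)$ queries with tolerance less than $\delta$, even if these queries are answered exactly.*

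Taking $\delta=1/2$ shows that the number of exact queries in [24] is optimal up to a constant factor.

The algorithm uses multilevel Monte Carlo [15] with a randomly chosen last level [25]. We write a weight as a sum of corrections, of relative sizes $1,\frac12,\frac14,\dots$, and compute the correction of size $\delta$ for roughly a $\delta^2$ fraction of the sampled edges. Signed corrections could produce negative edge weights. We avoid this by approximating from below, a device also used in exact simulation [21]. The resulting estimate may exceed the true weight by a factor of about $1/\epsilon$, which the matrix Bernstein inequality tolerates at no extra cost.

#### 1.3.2 Spectral sparsification of kernels

The next theorem concerns $(\beta,t)$-smooth kernels in the sense of [5], defined in Section 5.1. They need not be radial, continuous, or monotone. The class contains the smooth kernels of [24] and the multiplicatively Lipschitz kernels of [3].

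**Theorem 1.4.** *Fix $p\in[1,\infty)$. Let $\kappa$ be a $(\beta,t)$-smooth kernel on $n$ points $V\subset\ell_p^d$, given by a graded oracle. With high probability, one can compute a $(1\pm\epsilon)$-spectral approximation of its graph with $O(n\log(n)/\epsilon^2)$ edges, in $\beta^2\Gamma_t\,\tilde O(\mathrm{nnz}(V)+n/\epsilon^2)$ time apart from the queries. The tolerances are powers of two that are at least $\epsilon/12$, and tolerance $\delta$ is used $\beta^2\Gamma_t\,\tilde O(n\delta^2/\epsilon^2)$ times.*

With an exact oracle and fixed $\beta,t$, the time is $\tilde O(\mathrm{nnz}(V)+nQ/\epsilon^2)$. So the spread disappears from [24, Theorem 1.3] in that theorem's own model. In the setting of [3], the factor $2^{O(\sqrt{L\log n})}\log\Phi'$ becomes $2^{O(L)}\tilde O(1)$. We have not optimized logarithmic factors, and our dependence on $\beta$ is quadratic where that of [24] is linear.

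To prove Theorem 1.4, we split the points recursively at pivots. If one end of an edge is much closer to the pivot than the other, then the pivot can stand in for that end. The remaining edges fall into groups that involve only logarithmically many distance scales, and we treat those by random partitions.

The same construction finds, for every pair $x,y$, a stored center within $\tilde O(\|x-y\|_p)$ of both. Sampling coordinates relative to that center gives a graded oracle of cost $\tilde O(t^2/\delta^2)$. Each tolerance then costs about $n/\epsilon^2$ in total, and Theorem 1.1 follows.

### 1.4 Applications

The sparsifier preserves all cuts and all Laplacian eigenvalues up to a factor $1\pm\epsilon$. Within the time bound of Theorem 1.1, its degrees give all $n$ kernel densities $\sum_{y\ne x}f(\|x-y\|_p)$ to relative error $\epsilon$. Within the same bound, a fast solver [20] applied to it solves Laplacian systems of the dense graph to relative error $O(\epsilon)$ in the energy norm.

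### 1.5 Additional related work

Bakshi et al. [6] sparsify kernel graphs through density estimation, assuming a lower bound on the weights. Cao et al. [9] maintain sparsifiers as points move. For density estimation itself, Charikar, Kapralov, and Waingarten [10] reduce the dependence on $\epsilon$ for positive definite smooth kernels, at the price of a factor $d^{O(t)}$. Recent work [28, 22] separates $d$ from $\epsilon$ for the Gaussian kernel with *additive* error, reaching query time $\tilde O(d+\epsilon^{-2})$. A spectral approximation requires relative error, and the Gaussian kernel is not smooth, so those results and ours are incomparable.

Several of our tools come from earlier work. A crude line embedding is a standard way to avoid the spread [16], and our treatment of pivots resembles semi-separated pair decompositions [1]. Applying the Mazur map to bounded pieces of $\ell_p$, and doing so recursively, comes from [7, 18, 19, 23]. For $p\le2$ we use stable projections [12] with the offset buckets of distance-sensitive hashing [4]. The lower bound follows the pattern of lower bounds for noisy computation [14].

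### 1.6 Organization

Section 2 has preliminaries, and Section 3 has the sampling lemma common to both settings. Section 4 treats metrics and proves Theorems 1.2 and 1.3. Section 5 treats kernels and proves Theorems 1.4 and 1.1. It does not depend on Section 4.

## 2 Preliminaries

We work in the real RAM. Arithmetic, floors, logarithms, exponentials, and uniform, Gaussian, and stable random samples take unit time. Points are distinct and are given as lists of their nonzero coordinates, so $\mathrm{nnz}(V)\ge n-1$. Random vectors are generated only on the coordinates where they are used. We assume $\epsilon\le1/2$. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$.

Let $G=(V,E)$ be connected, with weights $w>0$. Its Laplacian is $L_G=\sum_ew(e)b_eb_e^{\top}$, where $b_{\{u,v\}}=\mathbf 1_u-\mathbf 1_v$. A graph $H$ with nonnegative weights is a **$(1\pm\epsilon)$-spectral approximation** of $G$ if $(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G$. The **effective resistance** and **leverage** of $e=\{u,v\}$ are
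$$R_{\rm eff}(e)=b_e^\top L_G^+b_e=\max_{\phi\text{ nonconstant}}\frac{(\phi_u-\phi_v)^2}{\langle\phi,L_G\phi\rangle},\qquad\tau(e)=w(e)R_{\rm eff}(e).$$
The leverages sum to $n-1$. Suppose $u$ and $v$ are joined by edge-disjoint paths, where the $i$th path has at most $k$ edges, each of weight at least $\omega_i$. Cauchy–Schwarz along each path gives
$$1/R_{\rm eff}(u,v)\ge\textstyle\sum_i\omega_i/k.\tag{2}$$

**Fact 2.1** (Matrix Bernstein [27]). *Let $X_1,\dots,X_m$ be independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le B$ and $\|\sum_i\mathrm E[X_i^2]\|\le\nu$. Then*
$$\mathrm P\Big[\big\|\textstyle\sum_i(X_i-\mathrm E X_i)\big\|\ge s\Big]\le2n\exp\Big(-\dfrac{s^2/2}{\nu+Bs/3}\Big).$$

**Fact 2.2** ([26, 20]). *Given a connected graph with $m$ explicit edges and arbitrary positive weights, one can compute with high probability a $(1\pm\epsilon)$-spectral approximation with $O(n\log(n)/\epsilon^2)$ edges, in $\tilde O(m+n/\epsilon^2)$ time.*

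This is resistance sampling [26]. The range of the weights does not enter the running time if the resistances are estimated as follows. The algorithm of [20] finds in $\tilde O(m)$ time a factorization $F\Lambda F^\top$ that is spectrally within a constant factor of the Laplacian. Here $\Lambda$ is diagonal, and $F$ is sparse and unit triangular up to a permutation. Then $R_{\rm eff}(e)=\Theta(\|\Lambda^{+/2}F^{-1}b_e\|^2)$, and a random projection estimates all these norms with $O(\log n)$ triangular solves.

## 3 Sampling with approximate weights

```
graded-sample(π, T, ε)
1. ℓ* ← ⌈log₂(2/ε)⌉;  q_ℓ ← ℓ²/4^(ℓ−1) for ℓ = 1,…,ℓ*
2. m ← ⌈c₀ T log(n)/ε²⌉ for a large constant c₀;  H ← empty graph
3. repeat m times
   A. draw e from π, and independently J ∈ {1,…,ℓ*} with P[J ≥ ℓ] = q_ℓ
   B. u₀ ← 0;  for ℓ = 1,…,J:  u_ℓ ← max{u_(ℓ−1), ŵ(e, 2^(−ℓ))}
   C. W ← Σ_(ℓ ≤ J) (u_ℓ − u_(ℓ−1))/q_ℓ
   D. add e to H with weight W/(m π(e))
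4. return H
```

*Figure 1: Importance sampling with a graded oracle. Note that $1=q_1\ge q_2\ge\cdots$.*

**Lemma 3.1.** *Let $\pi$ be a distribution on $E$ with $\tau(e)\le T\pi(e)$ for all $e$. With high probability,* `graded-sample` *returns a $(1\pm\epsilon)$-spectral approximation of $G$, and for each $\ell\le\ell^*$ it makes at most $2mq_\ell$ queries with tolerance $2^{-\ell}$.*

*Proof.* Fix $e$ and write $w=w(e)$. Define $u_\ell$ as in step 3.B for all $\ell\le\ell^*$.

*Claim 1. Given $e$, we have $0\le W\le4w/\epsilon$, $\ (1-\epsilon/2)w\le\mathrm E[W]\le w$, and $\mathrm E[W^2]\le4w^2$.*

Let $a_\ell=u_\ell-u_{\ell-1}\ge0$. Since $(1-2^{-\ell})w\le u_\ell\le w$ for all $\ell\ge0$,
$$a_\ell\le\textstyle\sum_{j\ge\ell}a_j\le2^{1-\ell}w.\tag{3}$$
Hence $0\le W\le\sum_{\ell\le\ell^*}2^{\ell-1}w\le4w/\epsilon$. The mean of $W$ is $u_{\ell^*}$, which lies in the stated range. Finally,
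$$\mathrm E[W^2]\overset{\rm(a)}=\sum_{\ell,j}\frac{a_\ell a_j}{q_{\min\{\ell,j\}}}\le2\sum_\ell\frac{a_\ell}{q_\ell}\sum_{j\ge\ell}a_j\overset{\rm(b)}\le2w^2\sum_\ell\frac1{\ell^2}\le4w^2.$$
Step (a) holds because terms $\ell$ and $j$ are both present with probability $q_{\max\{\ell,j\}}$. Step (b) uses (3).

*Claim 2. With high probability, $H$ is a $(1\pm\epsilon)$-spectral approximation.*

Let $v_e=L_G^{+/2}b_e$. Then $w(e)\|v_e\|^2=\tau(e)$, and $\sum_ew(e)v_ev_e^\top$ is the projection $\Pi$ onto the image of $L_G$. Associate with the $i$th iteration the matrix $X_i=Wv_ev_e^\top/(m\pi(e))$. These matrices are independent, and their sum is $L_G^{+/2}L_HL_G^{+/2}$. By Claim 1,
$$(1-\epsilon/2)\Pi\preceq\sum_i\mathrm E[X_i]\preceq\Pi,\qquad\|X_i\|\le\frac{4T}{\epsilon m},$$
$$\sum_i\mathrm E[X_i^2]\preceq\sum_e\frac{4\tau(e)}{m\pi(e)}\,w(e)v_ev_e^\top\preceq\frac{4T}m\Pi.$$
Fact 2.1 with $s=\epsilon/2$ bounds the failure probability by $2n\exp(-\epsilon^2m/(38T))$. This proves the claim.

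The number of queries with tolerance $2^{-\ell}$ is binomial, with mean $mq_\ell\ge4^{\ell^*-\ell}(c_0/4)\log n$. A Chernoff bound and a union bound over $\ell$ complete the proof. ∎

## 4 Metrics

In this section the weights are a metric $\rho$ on $V$, and $D=\sum_e\rho(e)$.

### 4.1 Importance of edges

The following bound is [24, Theorem 1.2]. We give a shorter proof, with an explicit constant.

**Lemma 4.1.** *Every edge $\{a,b\}$ has $R_{\rm eff}(a,b)\le12n/D$.*

*Proof.* Fix $\phi\in\mathbb R^V$ and let $\mathcal E(u,v)=\rho(u,v)(\phi_u-\phi_v)^2$. Consider any pair $\{u,v\}$. By the triangle inequality, there are $u',v'\in\{u,v\}$ with $\rho(a,u'),\rho(b,v')\ge\rho(u,v)/2$. Every nontrivial step of the walk $a,u',v',b$ therefore has length at least $\rho(u,v)/2$. By Cauchy–Schwarz,
$$\rho(u,v)(\phi_a-\phi_b)^2\le6\big(\mathcal E(a,u)+\mathcal E(a,v)+\mathcal E(u,v)+\mathcal E(b,u)+\mathcal E(b,v)\big).$$
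Summing over all pairs gives $D(\phi_a-\phi_b)^2\le6(2n-1)\langle\phi,L_G\phi\rangle$. ∎

*Proof of Theorem 1.2.* In the spirit of [11], we sample by distance to a central point. Choose $O(\log n)$ uniformly random points $c$, and query all distances from each with tolerance $1/2$. Keep the point $c$ whose answers $r_v$ (with $r_c=0$) have the smallest sum $r(V)$. The average degree is $2D/n$, so Markov's inequality gives $r(V)\le4D/n$ with high probability.

Let $\pi$ choose $u$ in proportion to $r_u$, and then $v\ne u$ uniformly. Thus $\pi(u,v)=(r_u+r_v)/((n-1)r(V))$. Since $\rho(u,v)\le2(r_u+r_v)$, Lemma 4.1 gives
$$\tau(u,v)\le\frac{24n(r_u+r_v)}D\le96n\,\pi(u,v).$$
Apply Lemma 3.1 with $T=96n$, and sum $2mq_\ell$ over the levels with $2^{-\ell}\le\delta$. With an alias table for $r$, an iteration takes $O(J)$ time. So the total time is proportional to the number of queries. ∎

### 4.2 Lower bound

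*Proof of Theorem 1.3.* Let $k=\lfloor n/2\rfloor$ and $\gamma=13\epsilon/\delta$. The hypotheses give $\gamma\le1/4$ and $k\gamma^2\ge4\ln k$. Designate $k$ points as rows and $k$ others as columns. Give each row $i$ an independent uniform sign $\sigma_i$. Its distance to column $j$ is $1+\delta\xi_{ij}$, where, given $\sigma$, the bits $\xi_{ij}$ are independent with mean $1/2+\sigma_i\gamma$. All other distances are $1$. This is a metric, because all distances lie in $[1,2]$. The oracle answers $1$ when the tolerance is at least $\delta$, and answers exactly otherwise.

*Claim 1. With probability $1-o(1)$, one can recover $\sigma$ from any $(1\pm\epsilon)$-spectral approximation.*

By Hoeffding's inequality, with probability at least $1-2/k$ every row sum of $\xi$ is within $k\gamma/2$ of its mean. The degree of row $i$ then differs from $n-1+\delta k/2$ by at least $\delta k\gamma/2=6.5\epsilon k$, in the direction $\sigma_i$. The approximation changes each degree by at most $1.5\epsilon n\le4.5\epsilon k$.

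*Claim 2. Let $s=\lfloor\ln(k)/(64\gamma^2)\rfloor$. An algorithm that reads at most $ks/2$ bits of $\xi$ guesses $\sigma$ with probability at most $1/4+o(1)$.*

Fix the algorithm's coins. Without changing the joint distribution of $\sigma$ and the transcript, we may answer the $j$th new query in row $i$ by the $j$th term of an independent sequence of bits with mean $1/2+\sigma_i\gamma$. Let $S_{ij}$ be the number of ones minus the number of zeros among its first $j$ terms. By Kolmogorov's maximal inequality, each row satisfies
$$\max_{j\le s}|S_{ij}|\le2\gamma s+4\sqrt s\tag{4}$$
with probability at least $15/16$. By Markov's inequality, with probability at least $3/4$ at most $k/4$ rows violate (4). At least $k/2$ rows receive at most $s$ queries. So in this event at least $k/4$ rows do both: they satisfy (4) and receive at most $s$ queries.

Given the transcript, the signs are independent. If row $i$ received $j$ queries, the logarithm of the posterior odds of $\sigma_i$ is $S_{ij}\ln\frac{1+2\gamma}{1-2\gamma}$. For the $k/4$ rows above, its absolute value is at most
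$$8\gamma(2\gamma s+4\sqrt s)\le\tfrac14\ln k+4\sqrt{\ln k}\le\tfrac12\ln k.$$
Given any transcript with $k/4$ such posteriors, a guess is correct with probability at most $(1-1/(1+\sqrt k))^{k/4}=o(1)$. This proves the claim.

Together the claims show that more than $ks/2=\Omega(n\log(n)\delta^2/\epsilon^2)$ queries of tolerance less than $\delta$ are needed. ∎

## 5 Spectral sparsification of kernels

From now on $V\subset\mathbb R^d$ and $\rho(x,y)=\|x-y\|_p$.

### 5.1 Smoothness

Let $\psi(u)=\min\{u,1/u\}^t$ and $\beta\ge1$. A positive symmetric kernel $\kappa$ is **$(\beta,t)$-smooth** [5] if, for all $x\in V$ and $y,z\in V\setminus\{x\}$,
$$\kappa(x,z)\ge\frac1\beta\,\psi\!\left(\frac{\rho(x,z)}{\rho(x,y)}\right)\kappa(x,y).\tag{5}$$
If $f$ is $t$-log-Lipschitz, then $f(\rho(x,y))$ is $(1,t)$-smooth. Condition 4.1 of [24] with parameters $(\beta,t)$ implies $(5^t\beta,t)$-smoothness, because $\rho(y,z)\le\rho(x,y)+\rho(x,z)$. The $(2,L)$-multiplicatively Lipschitz kernels of [3] are $(2^L,2L)$-smooth.

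### 5.2 Leverage in kernel graphs

Define
$$N(x,y)=\sum_{z\in V\setminus\{x\}}\psi\big(\rho(x,z)/\rho(x,y)\big).$$
This is a soft count of the points that are about as far from $x$ as $y$ is. Paths with two edges are used to bound resistances in [24]. Without monotonicity we also need paths with three.

**Lemma 5.1.** *$\tau(x,y)\le5\beta^23^t/\min\{N(x,y),N(y,x)\}$.*

*Proof.* Let $r=\rho(x,y)$. Let $X$ and $Y$ be the sets of points within $r/3$ of $x$ and of $y$, respectively. By symmetry, assume $|Y|\le|X|$.

First take $z\notin Y\cup\{x\}$, and put $u=\rho(x,z)/r$ and $v=\rho(y,z)/r>1/3$. If $v\le3$, then $\psi(v)\ge3^{-t}$. If $v>3$, then $u\ge2v/3>1$. In both cases $\psi(v)\ge3^{-t}\psi(u)$. By (5), both edges of the path $x,z,y$ weigh at least $\kappa(x,y)\psi(u)/(\beta3^t)$. Since $\psi\le1$, inequality (2) gives
$$N(x,y)-|Y|\le2\beta3^t/\tau(x,y).$$

Next take $x'\in X$ and $y'\in Y$. Then $\rho(x,y')/r\in[\frac23,\frac43]$ and $\rho(x',y')/\rho(x,y')\in[\frac12,\frac32]$. Two applications of (5) give $\kappa(x',y')\ge\kappa(x,y)/(\beta^23^t)$. Match each $y'\in Y\setminus\{y\}$ to its own $x'\in X\setminus\{x\}$. The paths $x,y',x',y$ and the edge $\{x,y\}$ are edge-disjoint, so (2) gives
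$$|Y|\le3\beta^23^t/\tau(x,y).$$
Add the two inequalities. ∎

**Lemma 5.2.** *Let $A,B\subset V$ be disjoint, and let $\omega:B\to(0,\infty)$. Suppose $\omega_b/\theta\le\kappa(a,b)\le\theta\omega_b$ for all $(a,b)\in A\times B$. Then each of these edges has $\tau(a,b)\le6\theta^2\big(1/|A|+\omega_b/\omega(B)\big)$.*

*Proof.* Fix $\phi$ and let $\mathcal E=\langle\phi,L_G\phi\rangle$. Independently draw $a'\in A$ uniformly and $b'\in B$ in proportion to $\omega$. Then
$$\begin{aligned}(\phi_a-\phi_b)^2&\le3\,\mathrm E\big[(\phi_a-\phi_{b'})^2+(\phi_{b'}-\phi_{a'})^2+(\phi_{a'}-\phi_b)^2\big]\\&\le3\theta\mathcal E\left(\frac1{\omega(B)}+\frac1{|A|\,\omega(B)}+\frac1{|A|\,\omega_b}\right).\end{aligned}$$
Divide by $\mathcal E$ and multiply by $\kappa(a,b)\le\theta\omega_b$. ∎

### 5.3 Bicliques and anchors

We build two kinds of objects. The first is used to choose edges, and the second to estimate their lengths.

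A **biclique** $(A,B,\mu)$ consists of disjoint nonempty sets $A,B\subset V$ and a distribution $\mu$ on $B$, which is uniform unless stated otherwise. It gives the edge between $a\in A$ and $b\in B$ the **score** $1/|A|+\mu(b)$, and gives all other edges score $0$. It **serves** $e$ with factor $\alpha$ if $\tau(e)$ is at most $\alpha$ times the score of $e$. In the constructions below, a biclique with an empty side is discarded.

An **anchor** $(C,c)$ consists of a set $C\subseteq V$ and a point $c\in C$ with $\mathrm{nnz}(c)\le3\,\mathrm{nnz}(C)/|C|$. This condition ensures that the vectors $x-c$, for $x\in C$, have at most $4\,\mathrm{nnz}(C)$ nonzeros in total. The anchor **serves** $\{x,y\}\subseteq C$ with factor $\alpha$ if $\rho(x,c),\rho(y,c)\le\alpha\rho(x,y)$.

**Lemma 5.3.** *With high probability, in $\Gamma_t\,\tilde O(\mathrm{nnz}(V))$ time one can compute the following.*

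*(i) A family of bicliques such that each point lies in $\Gamma_t\,\tilde O(1)$ of them, and each edge is served by one of them with factor $\beta^2\Gamma_t$. This uses $O(n\log n)$ queries, all with tolerance $1/2$.*

*(ii) A family of anchors such that each point lies in $\tilde O(1)$ of them, and each edge is served by one of them with factor $K=O(\log^5(nd))$. This does not use the kernel.*

The proof occupies the rest of this subsection.

#### 5.3.1 Pivots and rings

Let $g$ be a standard Gaussian vector. Then $\langle g,x-y\rangle$ is Gaussian with standard deviation $\|x-y\|_2$, which is within a factor $\sqrt d$ of $\rho(x,y)$. So for a suitable power of two $D=(nd)^{O(1)}$, with high probability all pairs satisfy
$$\rho(x,y)/D\le|\langle g,x-y\rangle|\le D\rho(x,y).\tag{6}$$
Condition on such a $g$, sort the points by $\langle g,\cdot\rangle$, and put $M=2D^2$.

We recurse on intervals $S$ of this order with $|S|\ge2$, starting from $V$. At least $|S|/3$ points of $S$ have at most $2|S|/3$ points of $S$ on each side. Among them, choose as the **pivot** a point $c$ with the fewest nonzeros. Record the anchor $(S,c)$, and recurse on the points to the left of $c$ and on the points to its right. Each point takes part in $O(\log n)$ calls.

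Assign each edge to the last call that contains both its ends. In that call, either one end is the pivot or the ends lie on opposite sides of it.

Fix a call $(S,c)$, and let $s(v)=|\langle g,v-c\rangle|$. An ordered pair $(x,y)$ in $S$ is **lopsided** if $y\ne c$ and $Ms(x)\le s(y)$. An edge assigned to this call is lopsided if one of its two orderings is, and **balanced** otherwise.

For an integer $j$, define the **ring**
$$R_j=\{v\in S:M^j\le s(v)<M^{j+2}\}.$$
Each point of $S$ is in at most two rings, and we only consider nonempty ones. The **scales** of $R_j$ are $\Delta_i=2^{-i}M^{j+3}$ for $0\le i\le h$, where $h=4\log_2M=O(\log(nd))$. By (6), the ring has diameter at most $2DM^{j+2}\le\Delta_0$.

Suppose $\{x,y\}$ is balanced, with $s(x)\le s(y)$. Then $s(x)>0$ and $s(y)<Ms(x)$, so both ends lie in $R_j$ for $j=\lfloor\log_Ms(x)\rfloor$. We call this the ring of the edge. The ends are on opposite sides of $c$, so $\rho(x,y)\ge2M^j/D>M^{j-1}$. Therefore
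$$\Delta_h<\rho(x,y)\le\Delta_0.\tag{7}$$
This is why the spread does not appear in our bounds.

#### 5.3.2 Lopsided edges

If $(x,y)$ is lopsided, then (6) gives $\rho(x,c)\le Ds(y)/M\le\rho(y,c)/2$. Hence $\rho(x,y)/\rho(c,y)\in[\frac12,\frac32]$, and the anchor $(S,c)$ serves $\{x,y\}$ with factor $2$.

Query $\omega_y=\hat w(\{c,y\},1/2)$ for every $y\in S\setminus\{c\}$. By (5), every lopsided pair satisfies $\omega_y/\theta\le\kappa(x,y)\le\theta\omega_y$ with $\theta=\beta2^{t+1}$.

To group these pairs, create a left copy of each $x\in S$ with key $Ms(x)$, and a right copy of each $y\in S\setminus\{c\}$ with key $s(y)$. Sort the copies by key, putting left copies first in ties. A pair $(x,y)$ is lopsided exactly when the left copy of $x$ precedes the right copy of $y$.

Build a balanced binary tree on this list. At each internal node, let $A$ consist of the left copies in its first half and $B$ of the right copies in its second half. Record the biclique $(A,B,\mu)$ with $\mu$ proportional to $\omega$. All pairs in $A\times B$ are lopsided, so in particular $A$ and $B$ are disjoint. Every lopsided pair occurs in one of these bicliques, which serves it with factor $6\theta^2$ by Lemma 5.2. Each point lies in $O(\log n)$ of them per call.

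#### 5.3.3 Balanced edges

For $\theta>0$, let $x^{[\theta]}$ be the vector with coordinates $\mathrm{sign}(x_i)|x_i|^\theta$. The map $x\mapsto x^{[p/2]}$ is the Mazur map from $\ell_p$ to $\ell_2$. We need a weak form of its classical estimates.

**Lemma 5.4.** *There is a constant $c_p\ge1$ such that all $x,y$ in the unit ball of $\ell_p$ satisfy $\|x^{[p/2]}-y^{[p/2]}\|_2\le c_p\|x-y\|_p^{1/2}$. If moreover $\|x-y\|_p>1/2$, then $\|x^{[p/2]}-y^{[p/2]}\|_2\ge1/c_p$.*

*Proof.* For reals $a,b$ and $\theta\ge1$,
$$2^{1-\theta}|a-b|^\theta\le|a^{[\theta]}-b^{[\theta]}|\le\theta|a-b|(|a|+|b|)^{\theta-1}.$$
Let $1\le q\le r$ and $\theta=r/q$. Summing $q$th powers and using Hölder's inequality gives, for $u,v$ in the unit ball of $\ell_r$,
$$2^{1-\theta}\|u-v\|_r^\theta\le\|u^{[\theta]}-v^{[\theta]}\|_q\le\theta2^{\theta-1}\|u-v\|_r.$$
For $p\ge2$, apply this with $(r,q)=(p,2)$ to $x$ and $y$. For $p<2$, apply it with $(r,q)=(2,p)$ to $x^{[p/2]}$ and $y^{[p/2]}$. The lemma follows, since $\|x-y\|_p\le2$ and $p/2\ge1/2$. ∎

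**Algorithm.** The procedure `split`$(C,\Delta)$ partitions a set $C$ as follows, with $k=\Theta(\log(nd))$.

1. Let $c$ be a point of $C$ with the fewest nonzeros, and record the anchor $(C,c)$.
2. Put $\tilde x=((x-c)/\Delta)^{[p/2]}$ for each $x\in C$.
3. Draw independent standard Gaussian vectors $g_1,\dots,g_k$ and uniform shifts $U_1,\dots,U_k\in[0,1]$. Partition $C$ by the value of $\big(\lfloor c_p\langle g_j,\tilde x\rangle+U_j\rfloor\big)_{j\le k}$.
4. Number the parts with $O(\log n)$ bits. For each bit, record the biclique whose sides are the union of the parts with that bit $0$ and the union of the parts with that bit $1$.

This takes $\tilde O(\mathrm{nnz}(C)+|C|)$ time. A **tree** for a ring has the ring as its cluster at level $0$. For $i<h$, the children of a cluster $C$ at level $i$ are the parts of `split`$(C,\Delta_i)$. We build $\Theta(\log n)$ independent trees for every ring. Each point takes part in polylogarithmically many splits, so the total time is $\tilde O(\mathrm{nnz}(V))$.

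**Analysis.** Let $K=128c_p^4k^2h^2\ln(2n)$.

**Lemma 5.5.** *With high probability, every balanced edge is served by an anchor with factor $K$, and by a biclique with factor $5\beta^2(3K)^t$.*

*Proof.* Call level $i$ of a tree *valid* if its clusters have diameter at most $\Delta_i$. Call the tree valid if all its levels are. Level $0$ is always valid. When level $i$ is valid, Lemma 5.4 applies to the vectors in step 2 of its splits.

*Claim 1. With high probability, all trees are valid.*

Suppose level $i$ is valid, and let $x,y$ be in one of its clusters with $\rho(x,y)>\Delta_i/2$. Then $c_p\|\tilde x-\tilde y\|_2\ge1$. The two points stay together only if $c_p|\langle g_j,\tilde x-\tilde y\rangle|<1$ for every $j$, which has probability at most $0.7^k$. Take a union bound over all pairs and all splits that contain them.

Say that $x$ is *cut* at level $i$ if the split of its cluster separates it from some point $z$ of that cluster with $\rho(x,z)\le\Delta_i/K$.

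*Claim 2. Given a valid level $i$, a point $x$ is cut there with probability at most $1/(4h)$.*

Each such $z$ has $\|\tilde x-\tilde z\|_2\le c_p/\sqrt K$. Let $m_j$ be the maximum of $c_p|\langle g_j,\tilde x-\tilde z\rangle|$ over these $z$. The usual bound on a maximum of Gaussians gives $\mathrm E[m_j]\le c_p^2\sqrt{2\ln(2n)/K}$. Coordinate $j$ can cut $x$ only if $c_p\langle g_j,\tilde x\rangle+U_j$ is within $m_j$ of an integer. Given $g_j$, this has probability at most $2m_j$. The total is at most $2kc_p^2\sqrt{2\ln(2n)/K}=1/(4h)$.

Now fix a balanced edge $\{x,y\}$ and consider the trees of its ring. By Claim 2, the probability that a given tree is valid and cuts $x$ or $y$ is at most $1/2$. By independence and Claim 1, with high probability some tree is valid and cuts neither point.

In that tree, let $C$ be the last cluster containing both points, and let $i$ be its level. By (7), $i<h$. Every $z\in C$ that the split separates from $x$, including $y$, satisfies
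$$\Delta_i/K<\rho(x,z)\le\Delta_i.\tag{8}$$
The same holds with $x$ and $y$ exchanged. In particular, $C$ has diameter at most $K\rho(x,y)$, so its anchor serves the edge with factor $K$.

The parts of $x$ and $y$ differ in some bit. Let $(A,B)$ be the biclique of that bit, say with $x\in A$ and $y\in B$. Every point of $B$ is separated from $x$, so (8) gives $N(x,y)\ge K^{-t}|B|$. Likewise $N(y,x)\ge K^{-t}|A|$. Lemma 5.1 now gives $\tau(x,y)\le5\beta^2(3K)^t(1/|A|+1/|B|)$. A union bound over the edges finishes the proof. ∎

Together with Section 5.3.2, this proves Lemma 5.3(ii) for every $p$, and Lemma 5.3(i) for $p>2$.

#### 5.3.4 Balanced edges for $p\le2$

For $p\le2$, different bicliques improve the factor $K^t$ to $2^{O(t)}$. Let $Z$ be a standard symmetric $p$-stable variable. It has a bounded, continuous, positive density, and $\mathrm E|Z|^{1/2}<\infty$. If $g$ has independent coordinates distributed as $Z$, then $\langle g,z\rangle$ is distributed as $\|z\|_pZ$.

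**Algorithm.** Let $k=\lceil2t\rceil$. A **trial** for a ring $R$ and a scale $\Delta$ draws $k$ such vectors $g_j$ and uniform shifts $U_j\in[0,1]$. It sets
$$\mathrm{cell}(x)=\big(\lfloor\langle g_j,x\rangle/\Delta+U_j\rfloor\big)_{j\le k}\qquad(x\in R).$$
For every two occupied cells that differ by the all-ones vector $\mathbf 1$, it records the biclique between them. A point lies in at most two bicliques per trial. We run $2^{\Theta(t)}\log n$ independent trials for each ring and each of its scales, in $2^{O(t)}\tilde O(\mathrm{nnz}(V))$ total time.

**Lemma 5.6.** *With high probability, every balanced edge is served by one of these bicliques with factor $\beta^22^{O(t)}$.*

*Proof.* Suppose $\rho(x,z)=u\Delta$. Averaging first over the shift, the probability that $\mathrm{cell}(z)_j=\mathrm{cell}(x)_j+1$ is
$$P(u)=\mathrm E\big[\max\{0,\,1-|uZ-1|\}\big].$$
The function $s\mapsto\max\{0,1-|s-1|\}$ is at most $|s|^{1/2}$, so $P(u)=O(\sqrt u)$. It has integral $1$, so $P(u)=O(1/u)$. Hence $P(u)^k\le\eta_1^k\psi(u)$ for a constant $\eta_1$. For $u\in[\frac12,1]$ we also have $P(u)\ge\eta_0$, where $\eta_0=\frac12\mathrm P[1\le Z\le\frac32]>0$.

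Fix a balanced edge $\{x,y\}$. By (7), its ring $R$ has a scale $\Delta$ with $\Delta/2<\rho(x,y)\le\Delta$. In a trial at this scale, let
$$B=\{z\in R:\mathrm{cell}(z)=\mathrm{cell}(x)+\mathbf 1\},\qquad A=\{z\in R:\mathrm{cell}(y)=\mathrm{cell}(z)+\mathbf 1\}.$$
Changing the argument of $\psi$ by a factor of at most $2$ changes its value by a factor of at most $2^t$. Therefore $\mathrm E|B|\le2^t\eta_1^kN(x,y)$ and $\mathrm E|A|\le2^t\eta_1^kN(y,x)$.

Put $\alpha=2^{t+2}(\eta_1/\eta_0)^k$. By Markov's inequality, each of the events $|B|>\alpha N(x,y)$ and $|A|>\alpha N(y,x)$ has probability at most $\eta_0^k/4$. The event $\mathrm{cell}(y)=\mathrm{cell}(x)+\mathbf 1$ has probability at least $\eta_0^k$. So with probability at least $\eta_0^k/2$, the last event occurs and the first two do not. In that case $(A,B)$ is recorded, with $x\in A$ and $y\in B$. By Lemma 5.1 it serves the edge with factor $5\beta^23^t\alpha$.

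With high probability some trial succeeds, and we take a union bound over the edges. ∎

This completes the proof of Lemma 5.3.

### 5.4 The sparsifier

*Proof of Theorem 1.4.* Compute the bicliques of Lemma 5.3(i). The scores in a biclique $(A,B,\mu)$ sum to $|A|+|B|$. So the sum $\sigma$ of all scores is $\Gamma_t\,\tilde O(n)$. Let $\pi(e)$ be the total score of $e$ divided by $\sigma$. Every edge is served with factor $\beta^2\Gamma_t$, so $\tau(e)\le T\pi(e)$ for some $T=\beta^2\Gamma_t\,\tilde O(n)$.

To sample from $\pi$, choose a biclique in proportion to $|A|+|B|$, and choose $a\in A$ uniformly. With probability $|B|/(|A|+|B|)$ choose $b\in B$ uniformly, and otherwise draw $b$ from $\mu$. To evaluate $\pi(a,b)$, merge the sorted lists of the bicliques that contain $a$ and $b$. Both operations take $\Gamma_t\,\tilde O(1)$ time.

Run `graded-sample`$(\pi,T,\epsilon/3)$, and apply Fact 2.2 with error $\epsilon/3$ to its output. The approximation guarantee and the query counts follow from Lemma 3.1. ∎

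### 5.5 Distance queries

It remains to implement the graded oracle when the kernel is a function of distance.

**Lemma 5.7.** *Given the anchors of Lemma 5.3(ii), one can build the following data structure in $\tilde O(\mathrm{nnz}(V))$ time. For distinct $x,y\in V$ and $\eta,\zeta\in(0,1/2]$, it estimates $\rho(x,y)^p$ within a factor $1\pm\eta$, with probability at least $1-\zeta$, in $\tilde O(\log(1/\zeta)/\eta^2)$ time.*

*Proof.* For each anchor $(C,c)$ and each $x\in C$, store the nonzero values $|x_i-c_i|^p$ and their prefix sums. By the definition of an anchor, this takes $\tilde O(\mathrm{nnz}(V))$ time in all.

Let $F=\rho(x,y)^p$. Among the $\tilde O(1)$ anchors that contain both points, find the one that minimizes $Z_c=\rho(x,c)^p+\rho(y,c)^p$. Some anchor serves $\{x,y\}$, so $Z_c\le2K^pF$. Draw a coordinate $i$ with probability
$$\nu_i=\frac{|x_i-c_i|^p+|y_i-c_i|^p}{Z_c},$$
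and let $Y=|x_i-y_i|^p/\nu_i$. The distribution $\nu$ is a mixture of two stored distributions, so this takes logarithmic time.

If $\nu_i=0$ then $x_i=y_i$, and so $\mathrm E[Y]=F$. By convexity, $|x_i-y_i|^p\le2^{p-1}\nu_iZ_c$, and so $0\le Y\le(2K)^pF$. By a Chernoff bound, the average of $O((2K)^p\log(1/\zeta)/\eta^2)$ independent copies of $Y$ has the required accuracy. ∎

*Proof of Theorem 1.1.* Compute the anchors, which requires no kernel values, and build the data structure of Lemma 5.7. To answer a query $(\{x,y\},\delta)$, apply it with $\eta=\delta/(4t)$ and $\zeta=(\epsilon/n)^{c}$ for a large constant $c$. Let $\hat\rho$ be the $p$th root of the estimate. If the estimate succeeds, then $|\ln(\hat\rho/\rho(x,y))|\le\delta/(2t)$. Since $f$ is $t$-log-Lipschitz,
$$(1-\delta)f(\rho(x,y))\le e^{-\delta/2}f(\hat\rho)\le f(\rho(x,y)).$$
Return the middle quantity, and store it in case the query is repeated. This takes $\tilde O(t^2/\delta^2)$ time.

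The algorithm of Theorem 1.4 can ask only $O(n^2\log(1/\epsilon))$ different queries. For the analysis, draw the answers to all of them in advance. With high probability they are all correct, and they then form a graded oracle for the $(1,t)$-smooth kernel $f(\rho(x,y))$.

Run that algorithm with fresh randomness. For each of its $O(\log(1/\epsilon))$ tolerances $\delta$, the queries take total time
$$\Gamma_t\,\tilde O(n\delta^2/\epsilon^2)\cdot\tilde O(t^2/\delta^2)=\Gamma_t\,\tilde O(n/\epsilon^2).$$
All other work takes $\Gamma_t\,\tilde O(\mathrm{nnz}(V)+n/\epsilon^2)$ time. ∎
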